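# Copulas with Polynomial Scores: Non-Gaussian Examples, Rigidity, and Equality in the Active-Subspace Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Active Subspaces (CAS) method of Chen and van Leeuwen fits a polynomial to the score of a copula in Gaussian coordinates. We ask whether this fit can be exact for a non-Gaussian copula, and show that it can. Let $x_1,x_2,x_3\in\mathbb R^3$ be the vertices of a triangle. For every real $\theta$, tilting the standard Gaussian law on $\mathbb R^9$ by $\exp(\theta\det(x_1,x_2,x_3)-\theta^2\mathrm{Area}^2)$ leaves each vertex exactly standard Gaussian. Alternating forms give log-densities of every even degree at least four, all with Gaussian marginals and Gaussian full conditionals. In dimension $d\ge18$, quartic examples realize every nonsingular correlation matrix, at every positive KL divergence from the corresponding Gaussian copula. No non-Gaussian example is bivariate, log-concave, or of rank at most two. Finally, given an eigengap and a nonzero rank term, only a non-Gaussian copula with polynomial score can attain the Stage-1 error bound of CAS. The triangle law attains it at rank six.

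## 1. Introduction

A polynomial model for a copula score contributes a truncation error that no amount of data removes. In the analysis of CAS [4, 5], this error is the first term of the a priori Stage-1 bound. It is also the largest term in all three examples of [5]. To test the statistical rate without it, the authors use a Gaussian copula, whose score is linear [5, §SM1]. We ask whether they had any other choice:

> If a density $e^{-P}$ on $\mathbb R^d$, with $P$ a polynomial, has standard Gaussian marginals, must $P$ be quadratic?

There is reason to expect so. A polynomial has finitely many coefficients, while each Gaussian marginal imposes infinitely many nonlinear conditions on them. In two dimensions these conditions do force $P$ to be quadratic (Theorem 4.1).

In nine dimensions they do not. For every $\theta\in\mathbb R$, the density on $(\mathbb R^3)^3$ proportional to

$$
\exp\Big(-\tfrac12\sum_{a=1}^3|x_a|^2+\theta\det(x_1,x_2,x_3)-\tfrac{\theta^2}{4}\,|(x_2-x_1)\times(x_3-x_1)|^2\Big)\tag{1.1}
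$$

makes each $x_a$ standard Gaussian. Theorem 3.1 proves this as part of a family indexed by alternating forms, and Theorem 3.3 prescribes the correlation matrix. These laws also decide the sharpness of the Stage-1 bound. Apart from degenerate cases, equality requires a non-Gaussian copula with polynomial score (Proposition 2.1), and (1.1) gives equality (Theorem 5.1).

Non-Gaussian laws with Gaussian marginals are classical. Manjunath and Parthasarathy [11], for example, preserve finitely many Gaussian projections by adding a perturbation to the density. Such additive constructions do not give a polynomial log-density. The laws with normal conditionals [1, 9] do have polynomial log-densities, but their non-Gaussian bivariate members have non-Gaussian marginals. Datta and Polson [7] consider a related rigidity question for univariate Gaussian convolutions. We know of no earlier non-Gaussian law that has both a polynomial log-density and Gaussian marginals.

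Section 2 fixes the notation. Sections 3 and 4 give the examples and the rigidity results, and Section 5 treats sharpness. The proofs are in the appendices.

## 2. Polynomial copulas and the Stage-1 bound

Let $\gamma_d$ be the standard Gaussian density on $\mathbb R^d$. We identify a copula with the density $\pi_Z$ of a vector $Z$ whose coordinates are standard Gaussian. Its log-copula, score and score covariance are

$$
\mathcal L:=\log(\pi_Z/\gamma_d),\qquad \mathcal S:=\nabla\mathcal L,\qquad C:=\mathbb E[\mathcal S\mathcal S^\top].
$$

We call $\pi_Z$ a *polynomial copula of degree $K$* if $\mathcal L$ is a polynomial of degree $K$. Those of degree at most two are the Gaussian copulas. We call a copula *regular* if $\mathcal L$ is $C^1$, the score grows at most polynomially, and $\pi_Z$ is bounded by a polynomial times a centered Gaussian density. This is [4, Assumption 2.1].

For a subspace $V$ of dimension $r$ with orthogonal projector $P_V$, let $U$ and $W$ be orthonormal coordinates of $Z$ in $V$ and $V^\perp$. For a regular copula, the projection error satisfies

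$$
\mathcal E_{\rm proj}(V):=\mathbb E\,\mathcal D_{\rm KL}(\pi_{W|U}\,\|\,\gamma_{d-r})\le\tfrac12\operatorname{Tr}((I-P_V)C)\tag{2.1}
$$

by [12, Cor. 2.10]; see also [4, Thm. 2.2].

The index set $\Lambda=\Lambda_{K,q}$ selects the Hermite polynomials of total degree between $2$ and $K$ that involve at most $q$ variables. Their gradients span a space $\mathcal F_\Lambda$. Let $\mathcal S_\Lambda$ be the $L^2(\pi_Z)$ projection of $\mathcal S$ onto $\mathcal F_\Lambda$, let $C_\Lambda$ be its second-moment matrix, and let $V_\Lambda$ be a top-$r$ eigenspace of $C_\Lambda$. Without its sampling term, the Stage-1 bound [5, Thm. 3.2] reads

$$
\sqrt{2\mathcal E_{\rm proj}(V_\Lambda)}\le\|\mathcal S-\mathcal S_\Lambda\|_{L^2(\pi_Z)}+\Big(\sum_{i>r}\lambda_i(C_\Lambda)\Big)^{1/2}.\tag{2.2}
$$

**Proposition 2.1 (Necessary condition for equality).** *Let $\pi_Z$ be regular, with $\lambda_r(C_\Lambda)>\lambda_{r+1}(C_\Lambda)>0$. If equality holds in (2.2), then $\mathcal S=\mathcal S_\Lambda$ and $\pi_Z$ is a non-Gaussian polynomial copula.*

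Appendix C gives the proof.

## 3. Non-Gaussian polynomial copulas

### 3.1. The construction

Let $k\ge m\ge3$, and let $\omega\ne0$ be an alternating $m$-linear form on $\mathbb R^k$. Put $d=mk$, and write a point of $\mathbb R^d$ as $x=(x_1,\dots,x_m)$ with blocks $x_a\in\mathbb R^k$. Define $\nu(x)\in\mathbb R^k$ by

$$
\nu(x)\cdot y:=\omega(y,x_2-x_1,\dots,x_m-x_1),\qquad y\in\mathbb R^k.
$$

This vector is normal to the simplex with vertices $x_1,\dots,x_m$.

**Theorem 3.1 (Copulas from alternating forms).** *There is a constant $\kappa\in(0,1]$ such that*

$$
\pi_\omega(x):=\kappa^{-1}\exp\Big(\omega(x_1,\dots,x_m)-\frac{|\nu(x)|^2}{2(m-1)}\Big)\gamma_d(x)\tag{3.1}
$$

*is a probability density. It has the following properties.*

1. *Each block is standard Gaussian on $\mathbb R^k$.*
2. *Each block is conditionally Gaussian given all the other blocks.*
3. *It is a regular polynomial copula of degree exactly $K=2m-2$, and its score lies in $\mathcal F_{\Lambda_{K,K}}$.*

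The proof in Appendix A rests on the identity $|(I+B)p|^2=|p|^2+|Bp|^2$ for skew-symmetric $B$, familiar from the Cayley transform. It shows that one block is Gaussian and independent of the differences between the others. Because $\omega$ is alternating, the same density admits this representation for every block. The proof also supplies an exact sampler.

A polynomial copula cannot have odd degree: degree one would shift the mean, and a higher odd degree would prevent integrability. The possible degrees are therefore exactly the even integers. Distinct forms give distinct copulas, since $\omega$ is the degree-$m$ part of $\mathcal L$. In particular, dimension $3k$ contains a $\binom k3$-parameter family of quartic copulas.

### 3.2. The triangle law

The choice $m=k=3$ and $\omega=\theta\det$ gives (1.1), which we denote by $\pi_\theta$. In the orthonormal coordinates

$$
u=\frac{2x_1-x_2-x_3}{\sqrt6},\qquad v=\frac{x_3-x_2}{\sqrt2},\qquad w=\frac{x_1+x_2+x_3}{\sqrt3},
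$$

the pair $(u,v)$ describes the centered triangle and $w$ describes its centroid. Put $h:=\theta\,v\times u$. Then $\nu=\sqrt3\,h$, and

$$
\mathcal L=w\cdot h-\tfrac34|h|^2-\log\kappa,\qquad
\pi_\theta=\kappa^{-1}e^{-|h|^2/4}\,\gamma_6(u,v)\,\gamma_3(w-h).\tag{3.2}
$$

Define $b:=\theta^2|v|^2/2$ and $\mu=\mu(\theta):=\mathbb E_{\pi_\theta}[b/(1+b)]$.

**Lemma 3.2 (Moments of the triangle law).** *Under $\pi_\theta$, the vector $v$ has density $\kappa^{-1}(1+b)^{-1}\gamma_3(v)$, and*

$$
\mathbb E|u|^2=\mathbb E|v|^2=3-2\mu,\qquad \mathbb E\big[|h|^2\mid v\big]=\frac{4b}{1+b}.
$$

*The functions $\kappa$ and $\mu$ are continuous in $\theta$. As $\theta\to0$, both $\mu$ and $-\log\kappa$ equal $\frac32\theta^2+O(\theta^4)$. As $\theta\to\infty$, $\mu\to1$.*

### 3.3. The correlation matrix

The vertices of the triangle law are positively correlated. Reducing the Gaussian noise in the centroid removes this correlation when $\mu<\frac12$. A linear map can then introduce any desired correlation matrix.

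**Theorem 3.3 (Prescribed correlation and divergence).** *Let $d\ge18$, let $\Sigma$ be a positive definite $d\times d$ correlation matrix, and let $D\in(0,\infty)$. There is a polynomial copula of degree four with*

$$
\operatorname{Cov}(Z)=\Sigma,\qquad \mathcal D_{\rm KL}(\pi_Z\,\|\,\mathcal N(0,\Sigma))=D.
$$

*For $\Sigma=I$, it suffices that $d\ge9$.*

Lemma 3.2 and Theorem 3.3 are proved in Appendix A. In the dimension $d=20$ used in [4, 5], every Gaussian copula is thus a limit of quartic copulas with the same correlation matrix. Other quartic copulas with that matrix are arbitrarily far from it.

## 4. Conditions that force a Gaussian copula

The next theorem rules out several simpler kinds of example.

**Theorem 4.1 (Rigidity).** *A polynomial copula is Gaussian under any one of the following conditions.*

1. *Some $d-1$ of its coordinates are jointly Gaussian. This always holds when $d=2$.*
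2. *The coordinates split as $Z=(X,Y)$, where $X$ is a Gaussian vector and $\mathcal L(x,y)$ has degree at most two in $y$.*
3. *The score covariance has rank at most two.*
4. *The density $\pi_Z$ is log-concave.*

Appendix B contains the proof. By condition 2, a non-Gaussian polynomial copula with the first two properties of Theorem 3.1 needs at least three blocks. The triangle law has this minimal number.

Stage 2 of CAS fits a polynomial $\mathcal L_r$ on the retained subspace and requires its leading form to be strictly negative on the unit sphere [4, §3.3]. Above degree two, this requirement is incompatible with Gaussian marginals.

**Proposition 4.2 (The Stage-2 constraint).** *Let $V_r$ be a $d\times r$ matrix with orthonormal columns, $r\ge1$. Let $\mathcal L_r$ be a polynomial of degree at least four whose leading form is strictly negative on the unit sphere. Then $\exp(\mathcal L_r(V_r^\top z))\gamma_d(z)$ is not a copula.*

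This is also proved in Appendix B. The projection and reduced-density errors of [5, Prop. 2.1] sum to the divergence of $\pi_Z$ from a density of this form. For such a fit they cannot both vanish, whatever the noise law.

## 5. Sharpness of the Stage-1 bound

Translates of the standard Gaussian give equality in the Gaussian log-Sobolev inequality [3]. In (3.2), the conditional law of $w$ given $(u,v)$ is such a translate. Equality in (2.2) follows once the score covariance is shown to select exactly the coordinates $(u,v)$.

**Theorem 5.1 (Equality in the bound).** *Let $\theta\neq0$, $\pi_Z=\pi_\theta$, $\Lambda=\Lambda_{4,4}$ and $r=6$. Then $\mathcal S_\Lambda=\mathcal S$. In the coordinates $(u,v,w)$,*

$$
C=\operatorname{diag}(\lambda_+I_6,\lambda_-I_3),\qquad
\lambda_+=\theta^2(3-2\mu)-\tfrac23\mu\;>\;\lambda_-=\tfrac43\mu\;>\;0 .
$$

*Both (2.1) and (2.2) are equalities at $V_\Lambda$, with*

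$$
\mathcal E_{\rm proj}(V_\Lambda)=\tfrac12\sum_{i>6}\lambda_i(C)=2\mu .
$$

*As $\theta$ varies, this error takes every value in $(0,2)$.*

Appendix C proves the theorem. Appending independent Gaussian coordinates extends it to every $d\ge9$. The refined bound of [10] lies between the two sides of (2.1) [5, §SM3], so it is attained as well.

Equality in the bound does not make the selected subspace optimal. By the chain rule, the divergence retained by a subspace is

$$
\mathcal R(V):=\mathcal D_{\rm KL}(\pi_U\,\|\,\gamma_r)=\mathcal D_{\rm KL}(\pi_Z\,\|\,\gamma_d)-\mathcal E_{\rm proj}(V).
$$

**Corollary 5.2 (Retained divergence).** *As $\theta\to0$ in Theorem 5.1,*

$$
\mathcal D_{\rm KL}(\pi_\theta\,\|\,\gamma_9)=3\theta^2+O(\theta^4),\qquad \mathcal R(V_\Lambda)=O(\theta^4).
$$

*A fixed coordinate subspace $V'$ of the same dimension has $\mathcal R(V')\ge(4\pi^{-3}+o(1))\theta^2$.*

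The active subspace can therefore retain a vanishing fraction of the dependence even when the score model and the error bound are both exact.

## 6. Limitations

*Dimension.* The least dimension of a non-Gaussian polynomial copula lies between three and nine, and we do not determine it. The growth comparison used for $d=2$ is insufficient for $d=4$. For $x,y\in\mathbb R^2$, consider the density proportional to

$$
\exp\big(-\tfrac14(|x|^2+|y|^2)-(|x|^2-|y|^2)^2\big).
$$

Its $x$-marginal is proportional to $\gamma_2(x)\int_{-|x|^2}^\infty e^{-s/4-s^2}ds$. Both block marginals are thus asymptotic to multiples of $\gamma_2$, although neither is Gaussian.

*Index sets.* The triangle law has interaction order four, whereas the experiments of [5] use order two. We do not know whether orders two or three admit a non-Gaussian polynomial copula. The laws of Theorem 3.3 may also require the linear Hermite modes, which $\Lambda_{4,4}$ omits.

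*Scope.* Section 5 concerns the population score in exact rank coordinates. It does not address sampling or regularization errors.

## 7. Conclusion

The Hermite truncation error can vanish outside the Gaussian family. This happens in every even degree at least four, and already in dimension nine for quartics. It cannot happen for bivariate, log-concave or rank-two copulas. The triangle law has an exact sampler, and its score covariance and projection error reduce to one-dimensional integrals. It provides a non-Gaussian test case with no truncation error and shows that the constant in the Stage-1 bound cannot be reduced.

## Appendix A. Proofs of the constructions

**Proof of Theorem 3.1.** Let $\bar x$ be the mean of the blocks. Since $\omega$ is alternating, $\omega(x_1,\dots,x_m)=\nu\cdot x_1$, and $\nu$ is orthogonal to every $x_a-x_1$. Hence

$$
\omega(x_1,\dots,x_m)=\nu\cdot\bar x.\tag{A.1}
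$$

A common translation of the blocks leaves $\nu$ unchanged, so

$$
\nu\cdot y=\omega(x_1+y,\dots,x_m+y)-\omega(x_1,\dots,x_m).
$$

It follows that $\nu$ changes sign when two blocks are exchanged. Such an exchange has the same effect on the exponent of (3.1) as replacing $\omega$ by $-\omega$. It therefore suffices to prove property 1 for the first block and every $\omega$.

*Coordinates.* Put $p:=x_1-\bar x$ and $q:=(q_3,\dots,q_m)$, where $q_a:=x_a-x_2$. The map $x\mapsto(\bar x,p,q)$ is a linear bijection. Under $\gamma_d$, its three components are uncorrelated and hence independent, with

$$
\bar x\sim\mathcal N(0,\tfrac1mI),\qquad p\sim\mathcal N(0,\tfrac{m-1}mI).
$$

Let $\phi$ denote the Gaussian density of $q$. Define a skew-symmetric matrix $B=B(q)$ by

$$
y\cdot By':=-\tfrac1{m-1}\,\omega(y,y',q_3,\dots,q_m).
$$

We have $\nu\cdot y=\omega(y,x_2-x_1,q_3,\dots,q_m)$ and

$$
x_2-x_1=-\tfrac m{m-1}\,p-\tfrac1{m-1}\sum_{a\ge3}q_a .
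$$

Therefore $\nu=mBp$.

*Factorization.* By (A.1), the unnormalized density in these coordinates is a constant times $\phi(q)$ times the exponential of

$$
\begin{aligned}
&-\frac m2|\bar x|^2-\frac m{2(m-1)}|p|^2+m\,\bar x\cdot Bp-\frac{m^2}{2(m-1)}|Bp|^2\\
&\qquad=-\frac m2|\bar x-Bp|^2-\frac m{2(m-1)}\big(|p|^2+|Bp|^2\big)\\
&\qquad=-\frac m2|\bar x-Bp|^2-\frac m{2(m-1)}|(I+B)p|^2 .
\end{aligned}
$$

The last step uses $p\cdot Bp=0$. For fixed $q$, change variables to

$$
g_1:=\bar x-Bp,\qquad g_2:=(I+B)p.
$$

The Jacobian determinant is $\det(I+B)$. It depends only on $q$, and it is at least one because the nonzero eigenvalues of $B$ form conjugate imaginary pairs. The normalizing constant is thus

$$
\kappa=\int\frac{\phi(q)}{\det(I+B(q))}\,dq\in(0,1].
$$

Under $\pi_\omega$, the variables $q,g_1,g_2$ are independent, with $g_1\sim\mathcal N(0,\frac1mI)$ and $g_2\sim\mathcal N(0,\frac{m-1}mI)$. Since $x_1=\bar x+p=g_1+g_2$, property 1 follows.

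To sample from $\pi_\omega$, draw $q$ from $\phi$ and accept it with probability $1/\det(I+B(q))$. Then draw $g_1,g_2$ and invert the changes of variables.

*Remaining properties.* The vector $\nu$ is affine in each block. The log-density is therefore a strictly concave quadratic in each block, which proves property 2. By (A.1), $\nu\not\equiv0$, so the degree is $2m-2$. Also,

$$
\nu\cdot\bar x-\frac{|\nu|^2}{2(m-1)}\le\frac{m-1}2|\bar x|^2\le\frac{m-1}{2m}|x|^2 .
$$

This gives regularity, through the bound

$$
\pi_\omega(x)\le\kappa^{-1}(2\pi)^{-d/2}e^{-|x|^2/(2m)}.\tag{A.2}
$$

Finally, $\omega(x_1,\dots,x_m)$ is a combination of Hermite polynomials of degree $m$, and $|\nu|^2$ is even. Hence $\mathcal L$ has no linear Hermite modes, and $\mathcal S\in\mathcal F_{\Lambda_{K,K}}$. ∎

*Symmetries of the triangle law.* The density (3.2) is invariant under simultaneous rotations of $u,v,w$, under a sign change of any two of them, and under $(u,v,w)\mapsto(v,-u,w)$. A matrix commuting with these maps has the form

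$$
\operatorname{diag}(aI_6,a'I_3).\tag{A.3}
$$

Indeed, the sign changes remove the off-diagonal blocks, the rotations make the diagonal blocks scalar, and the last map equates the first two scalars.

**Proof of Lemma 3.2.** By (3.2), given $v$, the vector $u$ is centered Gaussian. Its variance is $1$ along $v$ and $(1+b)^{-1}$ in each of the two perpendicular directions. This gives the density of $v$, the formula for $\mathbb E[|h|^2\mid v]$, and $\mathbb E|u|^2=3-2\mu$. Symmetry gives the same value for $\mathbb E|v|^2$.

We now have

$$
\kappa=\mathbb E_{\gamma_3}(1+b)^{-1},\qquad 1-\mu=\kappa^{-1}\,\mathbb E_{\gamma_3}(1+b)^{-2}.
$$

These formulas give continuity and the expansions at zero, since $\mathbb E_{\gamma_3}b=\frac32\theta^2$. The function $\theta^2/(1+b)$ is bounded by $2|v|^{-2}$, which is $\gamma_3$-integrable. By dominated convergence, $\theta^2\kappa$ has a positive limit as $\theta\to\infty$, while $\theta^2\mathbb E_{\gamma_3}(1+b)^{-2}\to0$. Hence $\mu\to1$. ∎

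**Proof of Theorem 3.3.** *An uncorrelated law.* Let $\theta_*$ be the least positive solution of $\mu(\theta)=\frac12$. Take $0<\theta<\theta_*$ and put $s:=\sqrt{1-2\mu}$.

Let $X\sim\pi_\theta$. By (3.2), $g:=w-h$ is standard Gaussian and independent of $(u,v)$. The vector $Y_a:=X_a-g/\sqrt3$ is a function of $(u,v)$. Dividing characteristic functions shows that $Y_a\sim\mathcal N(0,\frac23I)$. Each block

$$
\widetilde X_a:=\frac{\sqrt3\,Y_a+sg}{\sqrt{2+s^2}}
$$

is therefore standard Gaussian. In the coordinates of Section 3.2,

$$
\widetilde X=\sqrt{\frac3{3-2\mu}}\;(u,\,v,\,h+sg).
$$

Its log-density is a polynomial of degree four with the same symmetries as (3.2). Lemma 3.2 gives

$$
\mathbb E|h+sg|^2=4\mu+3s^2=3-2\mu=\mathbb E|u|^2 .
$$

By (A.3), $\operatorname{Cov}(\widetilde X)=I_9$.

*The divergence.* Write $H$ for differential entropy. From (3.2) and Lemma 3.2, $H(u,v)=H(\gamma_6)-\mu+\log\kappa$. The conditional entropy of $h+sg$ given $(u,v)$ is $H(\gamma_3)+3\log s$. Since $\widetilde X$ is centered with identity covariance,

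$$
\begin{aligned}
\mathcal D_{\rm KL}(\pi_{\widetilde X}\,\|\,\gamma_9)&=H(\gamma_9)-H(\widetilde X)\\
&=\mu-\log\kappa-\tfrac32\log(1-2\mu)+\tfrac92\log\big(1-\tfrac23\mu\big).
\end{aligned}
$$

This is continuous in $\theta$, tends to $0$ as $\theta\downarrow0$, and tends to infinity as $\theta\uparrow\theta_*$. Choose $\theta$ so that it equals $D$. Appending independent Gaussian coordinates settles the case $\Sigma=I$.

*General $\Sigma$.* Choose disjoint sets of coordinates $J_1,J_2,J_3$ of sizes $3,6,9$. Equip $\mathbb R^d$ with the inner product $y^\top\Sigma^{-1}y'$. For $a=1,2,3$ in turn, choose three orthonormal vectors supported on $J_a$ and orthogonal to those already chosen. This is possible because $|J_a|-3(a-1)=3$. Complete these nine vectors to an orthonormal basis, and let $M$ have this basis as its columns. Then $M^\top\Sigma^{-1}M=I$, so $MM^\top=\Sigma$.

Set $Z:=M(\widetilde X,G)$, where $G\sim\gamma_{d-9}$ is independent of $\widetilde X$. Then $\operatorname{Cov}(Z)=\Sigma$, and the log-density of $Z$ is quartic. Since the sets $J_a$ are disjoint, each $Z_i$ is a linear function of $G$ and at most one block $\widetilde X_a$. It is therefore centered Gaussian with variance $\Sigma_{ii}=1$. The divergence is invariant under the bijection $M$ and equals $D$. ∎

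## Appendix B. Proofs of the rigidity results

We use three standard facts.

- **(F1)** If a sum of two independent real random variables is Gaussian, then each is Gaussian or constant [6].
- **(F2)** A semialgebraic function on a half-line is either eventually zero or asymptotic to $ct^\rho$ as $t\to\infty$, with $c\ne0$ and $\rho\in\mathbb Q$ [8].
- **(F3)** Let $X$ be a nondegenerate Gaussian vector and $\psi$ a polynomial. If $\mathbb Ee^{\delta\psi(X)^2}<\infty$ for some $\delta>0$, then $\psi$ is affine. Otherwise $\psi(x)^2\ge c|x|^4$ for large $x$ in an open cone, and the integral diverges.

**Lemma B.1 (One-dimensional conditionals).** *Let $R$ be a real polynomial on $\mathbb R^k\times\mathbb R$ with $\int e^{-R(x,y)}dy=1$ for almost every $x$. Then $R(x,y)=Q(y-\psi(x))$ for polynomials $Q$ and $\psi$.*

*Proof.* Write $R=\sum_{j=0}^na_j(x)y^j$ with $a_n\not\equiv0$. Integrability forces $n\ge2$ to be even and $a_n>0$ almost everywhere. We show that $a_n$ is constant and that $R(x,y+\psi(x))$ does not depend on $x$, where $\psi:=-a_{n-1}/(na_n)$. By Fubini's theorem, the hypothesis holds on almost every line parallel to a coordinate axis. It therefore suffices to treat $k=1$, and we write $x=t$.

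For large $t$ we have $a_n(t)\ge c>0$, and the integral identity holds for all such $t$ by continuity. Put

$$
\ell(t):=\min_yR(t,y),\qquad A_t(E):=\{y:R(t,y)\le\ell(t)+E\}.
$$

Factor $R(t,\cdot)-\ell(t)$ over $\mathbb C$. Each point of $A_t(E)$ lies within $(E/c)^{1/n}$ of a root, so

$$
|A_t(E)|\le2n(E/c)^{1/n}.\tag{B.1}
$$

The hypothesis can be written as

$$
e^{\ell(t)}=\int_0^\infty|A_t(E)|\,e^{-E}\,dE.\tag{B.2}
$$

Thus $\ell$ is bounded above for large $t$.

A minimizer of $R(t,\cdot)$ is a root of $\partial_yR$, so Cauchy's root bound shows that it grows at most polynomially in $t$. Hence $|\partial_yR|\le t^N$ within distance one of that minimizer, for some $N$ and all large $t$. This gives $|A_t(1)|\ge t^{-N}$, and (B.2) gives $\ell(t)\ge-1-N\log t$. The function $\ell$ is semialgebraic and $O(\log t)$. By (F2), it is bounded for large $t$.

Choose $\delta>0$ with $e^{\ell(t)}\ge2\delta$ for large $t$. By (B.1), there is a fixed $E_0$ such that the range $E>E_0$ contributes at most $\delta$ to (B.2). Therefore $|A_t(E_0)|\ge\delta$. This set has at most $n$ components, so it contains an interval $[y_t,y_t+\delta/n]$.

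The polynomials $R(t,y_t+\cdot)$ are then uniformly bounded on $[0,\delta/n]$. By equivalence of norms in finite dimension, their coefficients are bounded. The leading coefficient is the polynomial $a_n(t)$, which must be constant. The next coefficient is $na_n(y_t-\psi(t))$, so $y_t-\psi(t)$ is bounded. It follows that $R(t,\psi(t)+\cdot)$ has bounded coefficients as $t\to\infty$. These coefficients are polynomials in $t$, and hence are constant. ∎

**Proof of Theorem 4.1.** *Condition 1.* Write $Z=(X,Y)$ with $X$ Gaussian and $Y$ scalar. The conditional log-density of $Y$ given $X$ is a polynomial. Lemma B.1 gives $Y=\psi(X)+\varepsilon$ with $\varepsilon$ independent of $X$. By (F1), both summands are Gaussian or constant. By (F3), $\psi$ is affine. Hence $Z$ is Gaussian.

*Condition 2.* Write

$$
-\log\pi_Z(x,y)=\tfrac12y^\top A(x)y-\beta(x)\cdot y+c(x).
$$

Integrability gives $A\succ0$ almost everywhere. Integrating over $y$ and using the Gaussian law of $X$ shows that $\log\det A$ agrees almost everywhere with a rational function. On a generic line, $\log\det A$ grows like a nonzero multiple of $\log t$ unless $\det A$ is constant. No rational function grows in this way, so $\det A$ is constant.

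The conditional covariance $\Gamma:=A^{-1}$ and the conditional mean $\psi:=A^{-1}\beta$ are therefore polynomials. For each $j$ and every real $s$,

$$
e^{s^2/2}=\mathbb Ee^{sY_j}=\mathbb E\exp\big(s\psi_j(X)+\tfrac12s^2\Gamma_{jj}(X)\big).
$$

Letting $s\to\infty$ shows that $\Gamma_{jj}\le1$ almost everywhere. The positive semidefinite polynomial matrix $\Gamma$ is thus bounded, and hence constant. Jensen's inequality gives $\mathbb Ee^{\psi_j(X)^2/4}\le\mathbb Ee^{Y_j^2/4}<\infty$. By (F3), $\psi$ is affine, and $Z$ is Gaussian.

*Condition 3.* Let $r=\operatorname{rank}C$, and let the columns of $V_r$ be an orthonormal basis of the range of $C$. The polynomial $\mathcal L$ is constant along $\ker C$. Hence $U=V_r^\top Z$ has a polynomial log-density, and $W$ is standard Gaussian and independent of $U$.

If $a_i$ is the $i$th row of $V_r$, then $Z_i$ is the sum of $a_i\cdot U$ and an independent $\mathcal N(0,1-|a_i|^2)$ variable. Dividing characteristic functions gives

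$$
a_i\cdot U\sim\mathcal N(0,|a_i|^2).\tag{B.3}
$$

Choose $r$ linearly independent rows and normalize them. They map $U$ bijectively to a polynomial copula in dimension $r\le2$. This is Gaussian, trivially for $r\le1$ and by condition 1 for $r=2$.

*Condition 4.* The convex polynomial $P=-\log\pi_Z$ tends to infinity at infinity, because $e^{-P}$ is integrable. After a translation and the subtraction of a constant, $P\ge0=P(0)$. The coordinates remain Gaussian. Put $A:=\nabla^2P(0)$ and

$$
\mathcal U:=\{a\in\mathbb R^d:\ t\mapsto P(ta)\text{ has degree at most }2\}.
$$

The inequality $0\le P(x+y)\le\frac12P(2x)+\frac12P(2y)$ shows that $\mathcal U$ is a subspace. On it, $P(a)=\frac12a^\top Aa$ is positive definite. For $a\in\mathcal U$, the same inequality gives

$$
P(x+ta)=P(x)+t\,a\cdot\nabla P(x)+t^2k_a(x),\qquad0\le k_a(x)\le2P(a).
$$

The bounded polynomial $k_a$ is constant and equals $k_a(0)=P(a)$. Hence $P+t\,a\cdot\nabla P$ is convex for every real $t$. This forces $a\cdot\nabla P$ to be affine, so it equals $a^\top Ax$.

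Let $\mathcal W:=\{x:a^\top Ax=0\text{ for all }a\in\mathcal U\}$. Then $\mathbb R^d=\mathcal U\oplus\mathcal W$, and $P(a+x)=P(a)+P(x)$ for $a\in\mathcal U$ and $x\in\mathcal W$. Thus $Z=G+Y$, with $G\in\mathcal U$ Gaussian and $Y\in\mathcal W$ independent of $G$.

Suppose $\mathcal W\ne\{0\}$, and let $P_j$ be the homogeneous parts of $P$. The function $s\mapsto P(sx)$ is nonnegative and nondecreasing on $[0,1]$. Equivalence of norms gives the following bound, a standard one for convex polynomials [2]:

$$
P(x)=\max_{0\le s\le1}|P(sx)|\ge c\sum_j|P_j(x)|.
$$

The sum $\sum_{j\ge3}|P_j|$ has no zero on the unit sphere of $\mathcal W$. Hence $P(x)\ge c'|x|^3$ for $x\in\mathcal W$ with $|x|\ge1$, and $\mathbb Ee^{s|Y|^2}<\infty$ for every $s$. By (F1), each $Y_i$ is Gaussian or constant, and this moment bound forces it to be constant. That contradicts the existence of a density for $Y$ on $\mathcal W$. Therefore $\mathcal W=\{0\}$. ∎

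**Proof of Proposition 4.2.** Suppose the density is a copula. The derivation of (B.3) applies, and some row $a_i$ is nonzero. Thus $a_i\cdot U$ is a nondegenerate Gaussian variable. The condition on the leading form gives $\mathcal L_r(u)\le c_1-c_2|u|^4$ with $c_2>0$. Hence $\mathbb Ee^{s|U|^2}<\infty$ for every $s$, a contradiction. ∎

## Appendix C. Proofs of the sharpness results

**Proof of Proposition 2.1.** Put $Q:=I-P_{V_\Lambda}$ and $e:=\mathcal S-\mathcal S_\Lambda$, and take norms in $L^2(\pi_Z)$. The bound (2.2) is the chain

$$
\sqrt{2\mathcal E_{\rm proj}}\le\|Q\mathcal S\|\le\|Qe\|+\|Q\mathcal S_\Lambda\|\le\|e\|+\|Q\mathcal S_\Lambda\|.
$$

Equality forces $Qe=e$. Then $\langle e,Q\mathcal S_\Lambda\rangle=\langle e,\mathcal S_\Lambda\rangle=0$, so $\|Q\mathcal S\|^2=\|e\|^2+\|Q\mathcal S_\Lambda\|^2$. Since $\|Q\mathcal S_\Lambda\|>0$, equality in the chain requires $e=0$. Hence $\mathcal L$ is a polynomial and $C_\Lambda=C$.

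Suppose $\pi_Z=\mathcal N(0,\Sigma)$. Then $C=\Sigma+\Sigma^{-1}-2I$, and the eigengap makes $V_\Lambda$ a sum of eigenspaces of $\Sigma$. Let $s_j$ be the eigenvalues of $\Sigma$ on $V_\Lambda^\perp$. Then $2\mathcal E_{\rm proj}=\sum_j(s_j-1-\log s_j)$, and

$$
\sum_{i>r}\lambda_i(C)-2\mathcal E_{\rm proj}=\sum_j\big(s_j^{-1}-1+\log s_j\big).
$$

Each summand is nonnegative and vanishes only at $s_j=1$. Equality would therefore give $\lambda_{r+1}(C)=0$, contrary to the hypothesis. ∎

**Proof of Theorem 5.1.** Theorem 3.1 gives $\mathcal S_\Lambda=\mathcal S$. The matrix $C$ commutes with the symmetries of $\pi_\theta$, so it has the form (A.3). With $g=w-h$, differentiating (3.2) gives

$$
\nabla_w\mathcal L=h,\qquad\nabla_u\mathcal L=\theta\,(g-\tfrac12h)\times v .
$$

By Lemma 3.2, $3\lambda_-=\mathbb E|h|^2=4\mu$. The vector $g$ is standard Gaussian and independent of $(u,v)$, and $h\perp v$. Hence

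$$
3\lambda_+=\mathbb E\Big[\theta^2|v|^2\big(2+\tfrac14|h|^2\big)\Big]=\mathbb E\Big[4b+\frac{2b^2}{1+b}\Big]=6\,\mathbb Eb-2\mu .
$$

Substituting $\mathbb Eb=\theta^2(3-2\mu)/2$ gives the formula for $\lambda_+$. Moreover,

$$
\lambda_+-\lambda_-=2(\mathbb Eb-\mu)=2\,\mathbb E\frac{b^2}{1+b}>0.
$$

The retained coordinates are therefore $U=(u,v)$, and $W=w$. The conditional law of $W$ is $\mathcal N(h,I_3)$, so

$$
\mathcal E_{\rm proj}=\tfrac12\mathbb E|h|^2=2\mu=\tfrac32\lambda_-.
$$

The range of values follows from Lemma 3.2. ∎

**Proof of Corollary 5.2.** By (3.2), $\mathcal R(V_\Lambda)=-\mu-\log\kappa$. Adding $\mathcal E_{\rm proj}=2\mu$ gives the total divergence $\mu-\log\kappa$. Lemma 3.2 yields both expansions.

Let $V'$ be a six-dimensional coordinate subspace that retains the diagonal entries $x_{11},x_{22},x_{33}$ of the matrix $(x_1,x_2,x_3)$. Put $\varphi:=\operatorname{sign}(x_{11}x_{22}x_{33})$, so that $\mathbb E_{\gamma_9}\varphi=0$. The bound (A.2) justifies differentiation under the integral at $\theta=0$, and gives

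$$
\mathbb E_{\pi_\theta}\varphi=\theta\,\mathbb E_{\gamma_9}[\varphi\det]+o(\theta)=(2/\pi)^{3/2}\theta+o(\theta).
$$

By Pinsker's inequality, $\mathcal R(V')\ge\frac12(\mathbb E_{\pi_\theta}\varphi)^2=(4\pi^{-3}+o(1))\theta^2$. ∎
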